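\documentclass[11pt, a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\framedbox}[1]{\begin{center}\fbox{\begin{minipage}{0.96\linewidth}#1\end{minipage}}\end{center}}
\newcommand{\runin}[1]{\vspace{2mm}\noindent{\bf #1}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\tg}{\tilde{g}}
\newcommand{\unit}{\mathbf{e}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\PoA}{\mathrm{PoA}}
\allowdisplaybreaks

\title{Parameter-Free Learning with Adversarial Gradient Errors\\ of Unknown Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
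Parameter-free algorithms learn without a bound on the norm of the solution, but their existing robust versions must be told how inaccurate the gradients are. We study convex learning with adversarial gradient errors when neither quantity is known. We ask (i) which regret bounds are attainable online, and (ii) what the price of adaptivity is in stochastic optimization. Online, we identify the Pareto frontier and attain it with a linear-time algorithm that needs no Lipschitz bound either. We also settle a question of Zhang and Cutkosky on the cost of outliers. In stochastic optimization, we determine the price of adaptivity up to a universal constant and show that a strictly better trade-off is available than online.
\end{abstract}

\section{Introduction} \label{sec:intro}

The gradients that reach a learner may be quantized, computed on mislabeled data, or altered by whoever supplies them. On a bounded domain, projected gradient descent pays the total error times the diameter, and it does not have to know the error. On an unbounded domain, an error costs in proportion to the norm of the current iterate, so the learner must decide how far to follow reports that it cannot verify. Existing methods base this decision on a known bound for either the distance to the solution or the size of the errors. This paper determines what can be done with neither.

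The learner interacts with an adversary for $T$ rounds, each of the following form.\footnote{Norms are Euclidean, $[n] = \{1, \dots, n\}$, and $\unit$ is a fixed unit vector. $O(\cdot)$ and $\Theta(\cdot)$ hide universal constants; $\tilde O(\cdot)$ also hides logarithmic factors. All results hold in every dimension $d \ge 1$. Randomized algorithms are assumed to have integrable iterates.}

\begin{quote}
{\bf Corrupted Gradient Round:} The learner plays $w_t \in \real^d$. A true gradient $g_t$ is generated but stays hidden. The learner sees only a {\em report} $\tg_t$ chosen by the adversary.
\end{quote}

\noindent The {\em total error} is $\sum_t \norm{\tg_t - g_t}$. It may be spread out as a small bias or concentrated in a few rounds.

In {\em online learning}, the $g_t$ are arbitrary, and the learner is judged by
\[
\Reg_T(u) = \sum_{t=1}^T \ip{g_t}{w_t - u} \qquad (u \in \real^d),
\]
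which bounds the regret for any convex losses with these subgradients. Given exact gradients of norm at most $G$, parameter-free algorithms keep the regret below
\begin{equation} \label{eqn:S}
S(U, G, T) = \kappa (1+U)\, G \sqrt{T} \ln^{\kappa}(e + UT)
\end{equation}
for all $\norm{u} \le U$ and all $U$, where $\kappa$ is a constant. We want to know what the errors add to this. A {\em penalty} is a function $P : [0,\infty)^2 \to [0,\infty]$ with $P(0, C_0) < \infty$ for some $C_0 > 0$. It is {\em attainable} if, for some $\kappa$, all sufficiently small $G$, and all $T$, there is an algorithm (which may know $G$ and $T$) such that
\begin{equation} \label{eqn:attainable}
\E[\Reg_T(u)] \le S(U,G,T) + P(U, C)
\end{equation}
holds for all $U, C \ge 0$, all $\norm{u} \le U$, and all fixed sequences with $\norm{g_t}, \norm{\tg_t} \le G$ and total error at most $C$. Thus $P$ is the part of the regret that remains when the term $S$ is negligible.

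In {\em stochastic optimization}, there is a convex $f : \real^d \to \real$ with a minimizer $w^*$. We have $\norm{g_t} \le 1$, and the expectation of $g_t$ given the past is a subgradient of $f$ at $w_t$. The adversary chooses $\tg_t$ after seeing $g_t$. The learner outputs a vector $w$, whose {\em gap} is $f(w) - f(w^*)$. For an algorithm, let $\Err(R, \eps)$ be its worst expected gap over instances with $\norm{w^*} \le R$ and total error at most $\eps T$. For known $R$ and $\eps \le 1$, the optimal value is $\Theta(R(\eps + T^{-1/2}))$. Following \cite{ch24}, when it is only known that $R \in [1,\rho]$ and $\eps \in [\eps_0, \eps_1] \subseteq [0,1]$, the {\em price of adaptivity} is
\begin{equation} \label{eqn:poa-def}
\PoA = \inf_{\text{algorithms}} \; \sup_{R \in [1,\rho],\; \eps \in [\eps_0,\eps_1]} \; \frac{\Err(R,\eps)}{R(\eps + T^{-1/2})}.
\end{equation}

We address two questions:
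\begin{itemize}
\item {\bf Q1:} Which penalties are attainable, and what changes if $G$ is unknown as well?
\item {\bf Q2:} Which functions $\Err(R,\eps)$ can a single algorithm achieve, and how large is $\PoA$?
\end{itemize}

\runin{Our Results and Their Consequences.} A {\em leash} is a non-decreasing function $\lambda : [0,\infty) \to [0,\infty)$. For a leash, define
\begin{equation} \label{eqn:Gamma}
\Phi(B) = \int_0^B \lambda, \qquad
\Gamma_\lambda(U, C) = \sup_{B \ge 0} \big\{ UB + C \lambda(B) - \Phi(B) \big\}.
\end{equation}
A {\em profile} is a convex non-decreasing function $\psi : [0,\infty) \to [0,\infty)$ with $\psi(0) = 0$. We write
\begin{equation} \label{eqn:transforms}
\psi^*(c) = \sup_{r \ge 0} \{ cr - \psi(r) \}, \qquad
\widehat\psi(U) = U \int_0^U \frac{\psi(r)}{r^2}\, dr.
\end{equation}

\begin{itemize}
\item Answers for {\bf Q1} --- The functions $\Gamma_\lambda$ form the Pareto frontier. Every attainable penalty is at least $\Gamma_\lambda(U,C) - UC$ for some leash (Theorem~\ref{thm:lower}). Conversely, $\Gamma_\lambda(U, C+\eta) + UC$ is attainable for every leash and every $\eta > 0$ for which it is a penalty (Theorem~\ref{thm:upper}). On the axes $U = 0$ and $C = 0$ no constant factor is lost, and the frontier has a closed form: paying $\psi^*(C)$ at the origin costs $\widehat\psi(U)$ on clean data (Theorem~\ref{thm:frontier}).

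The algorithm needs no upper bound on $\norm{u}$, $C$, $G$, or $T$. For example, it achieves regret
\[
\tilde O\big(\norm{u} (G\sqrt{T} + C)\big) + O\big(1 + \norm{u}^2 + (C+G)^2\big).
\]
For $k$ arbitrary outliers, with $k$ known and $G$ unknown, Zhang and Cutkosky \cite{zc25} obtained the additive term $\tilde O(k(\norm{u}^2 + G^2))$ and left open whether the factor $k$ is necessary. We prove that it is, and we remove the logarithms from this term (Theorems~\ref{thm:outlier-upper} and~\ref{thm:outlier-lower}).

\item Answers for {\bf Q2} --- Let $\nu = \min\{1, \sqrt{\ln(e\rho)/T}\}$. For every profile, one algorithm achieves
\[
\Err(R,\eps) = O\big(\psi(R) + \psi^*(\eps) + \nu R\big)
\]
for all $R \in [1,\rho]$ and $\eps \in [0,1]$ (Theorem~\ref{thm:sco-upper}). Every algorithm has $\Err(R,\eps) \ge (\psi(R) + \psi^*(\eps))/4$ for some profile (Theorem~\ref{thm:sco-lower}). So the integral in \eqref{eqn:transforms} disappears when only one point has to be output. For all values of the parameters (Theorem~\ref{thm:poa}),
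\begin{equation} \label{eqn:poa}
\PoA = \Theta\left( \min\left\{ \rho, \; \frac{\eps_1 + \nu}{\eps_0 + T^{-1/2}} \right\} \right).
\end{equation}
\end{itemize}

\section{Related Work} \label{sec:related}

Regret bounds of the form \eqref{eqn:S} were developed in \cite{sm12,mo14,op16,co18} for exact gradients and known $G$. For unknown $G$, an extra term is unavoidable \cite{cb17}. Cutkosky \cite{c19} made it polynomial by clipping the gradients and confining the iterates to a growing ball; see also \cite{mk20}. Cutkosky and Mhammedi \cite{cm24} obtained $\tilde O(\norm{u}^2 + G^2)$, along with other trade-offs given by conjugate pairs and accompanying lower bounds.

The closest work to ours is that of Zhang and Cutkosky \cite{zc25}, who allow corrupted reports. Their algorithms receive a corruption level $k$ as input. For known $G$ they obtain regret $\tilde O(\norm{u} G(\sqrt{T} + k))$ and give corresponding lower bounds. For unknown $G$ they pay the additive term quoted above. Van Erven et al.~\cite{eskk21} filter a known number of outliers on bounded domains.

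In stochastic optimization with unbiased gradients, Carmon and Hinder \cite{ch22,ch24} showed that an unknown distance costs a factor of order $\sqrt{\log \rho}$ in expectation, but only doubly logarithmic factors at constant probability. Polynomial lower bounds appear when the scale of the gradients is also unknown \cite{ch24,ak24,kj24}. Recent work in this line includes \cite{kch26,zya26}.

Adversarial gradient errors have a long history in deterministic optimization; see \cite{dgn14,vgds21}. For smooth functions and a known bound $\eps$ on every individual error, Sangsiri and Tao \cite{st26} reach the gap $5\eps\norm{w^*}$ by stopping once the reported gradient is short, and they prove a lower bound of order $\eps R$. In inverse problems, the impossibility of worst-case regularization without a known noise level goes back to Bakushinskii \cite{b84}. We are not aware of an earlier characterization, online or stochastic, for the case where the error level and the distance are both unknown.

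\section{Answers for Q1: Online Learning} \label{sec:online}

\subsection{No Robustness without a Leash}

We first show that every learner behaves as if it had a leash. The leash is read off from how quickly the learner moves when all reports point the same way.

\framedbox{
\begin{theorem} \label{thm:lower}
For every attainable penalty $P$, there is a leash $\lambda$ such that, for all $U, C \ge 0$,
\[
P(U,C) \ge \max\{\Gamma_\lambda(U,C) - UC, \; UC\}.
\]
\end{theorem}
}

\begin{proof}
For a large integer $n$, set $T = n^5$ and $G = n^{-11/4}$, and take an algorithm satisfying \eqref{eqn:attainable}. Since $G\sqrt{T} = n^{-1/4}$, the quantity $S_n(U) = S(U,G,T)$ tends to $0$ for each fixed $U$.

In the {\em reference run}, every report is $-n^{-4}\unit$. Split the rounds into $n^2$ blocks of $n^3$ rounds, so that the reports of a block sum to $-\unit/n$. Let $p_i$ be the average of $\E\ip{\unit}{w_t}$ over block $i$. For $0 \le B < n$, define
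\[
\lambda_n(B) = \max\{0, p_1, \dots, p_I\}, \qquad \text{where } I = \lfloor nB \rfloor + 1.
\]

Fix $B < n$, $U \ge 0$, and $C \le n^{1/4}$. Let the reports follow the reference run for $I$ blocks and be zero afterwards. If the true gradients equal the reports, the expected regret against $U\unit$ is
\[
\frac{IU}{n} - \frac{1}{n}\sum_{i=1}^I p_i \;\ge\; UB - \int_0^B \lambda_n - \frac{\lambda_n(B)}{n}.
\]
Here we used that $\lambda_n \ge p_i$ on $[\frac{i-1}{n}, \frac{i}{n})$ and that $\lambda_n$ is constant on $[B, \frac{I}{n})$.

If $\lambda_n(B) > 0$, choose $i \le I$ with $p_i = \lambda_n(B)$, and add $Cn^{-3}\unit$ to every true gradient of block $i$. All norms stay at most $G$, and the total error is $C$. The reports are unchanged, so the expected regret changes by $C(\lambda_n(B) - U)$. If $\lambda_n(B) = 0$, add nothing. In both cases, \eqref{eqn:attainable} gives
\begin{equation} \label{eqn:finite-n}
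P(U,C) + S_n(U) \;\ge\; UB + \Big(C - \frac{1}{n}\Big)\lambda_n(B) - \int_0^B \lambda_n - UC.
\end{equation}

Apply this with $U = 0$ and a $C_0 > 0$ for which $P(0,C_0) < \infty$. For large $n$ and all $B < n$, we get $\frac{C_0}{2}\lambda_n(B) \le P(0,C_0) + 1 + \int_0^B \lambda_n$. By Gr\"onwall's inequality,
\[
\lambda_n(B) \le \frac{2(P(0,C_0)+1)}{C_0}\, e^{2B/C_0}.
\]
Hence $\lambda = \limsup_n \lambda_n$ is finite and non-decreasing, that is, a leash. The same bound allows us to use the reverse Fatou lemma, which gives $\limsup_n \int_0^B \lambda_n \le \Phi(B)$. For fixed $U, C, B$, pass to the limit in \eqref{eqn:finite-n} along a subsequence on which $\lambda_n(B) \to \lambda(B)$. This yields $P(U,C) \ge UB + C\lambda(B) - \Phi(B) - UC$. Taking the supremum over $B$ proves the first bound.

For the second bound, let all reports be zero. For $\sigma \in \{-1, 1\}$, take $g_t = \sigma (C/T)\unit$ and $u = -\sigma U \unit$. The two expected regrets average to $UC$. Thus $P(U,C) + S_n(U) \ge UC$ for all large $n$.
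\end{proof}

\subsection{A Learning Algorithm} \label{sec:leash}

We use one result from the literature: the regret bound of \texttt{FreeGrad}, in a slightly weakened form.

\begin{lemma}[Mhammedi and Koolen \cite{mk20}] \label{lmm:freegrad}
There is a deterministic algorithm, using $O(d)$ time per round, that in round $t$ receives a number $h_t$, outputs $x_t \in \real^d$, and then receives $v_t \in \real^d$. If $0 < h_1 \le h_2 \le \cdots$ and $\norm{v_t} \le h_t$ for all $t$, then for all $T$ and $u$,
\[
\sum_{t=1}^T \ip{v_t}{x_t - u} \le h_1 + O\Big( \norm{u} \sqrt{\Lambda \textstyle\sum_t \norm{v_t}^2} + \norm{u} h_T \Lambda \Big),
\quad \text{where } \Lambda = \ln\Big(e + \frac{\norm{u} T h_T^2}{h_1^2}\Big).
\]
\end{lemma}

Our algorithm confines \texttt{FreeGrad} to a ball. It records how much outward push the boundary has absorbed, and the leash converts this amount into the radius. Below, $\Pi_r$ is the projection onto the ball of radius $r$ around the origin, and $h_1 > 0$ is arbitrary.

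\begin{tabbing}
\hspace{5mm}\=\hspace{6mm}\=\hspace{6mm}\=\kill
\> {\bf algorithm Leash} $(\lambda, h_1)$ \\
\> 1. \> $B_0 \leftarrow 0$ \\
\> 2. \> {\bf for} $t = 1, 2, \dots$ {\bf do} \\
\> 3. \>\> give $h_t$ to \texttt{FreeGrad} and obtain $x_t$; \; $r_t \leftarrow \lambda(B_{t-1})$ \\
\> 4. \>\> play $w_t \leftarrow \Pi_{r_t}(x_t)$ and receive $\tg_t$ \\
\> 5. \>\> $c_t \leftarrow \Pi_{h_t}(\tg_t)$; \; $h_{t+1} \leftarrow \max\{h_t, \norm{\tg_t}\}$ \\
\> 6. \>\> {\bf if} $\norm{x_t} > r_t$ {\bf then} $z_t \leftarrow x_t/\norm{x_t}$ {\bf else} $z_t \leftarrow 0$ \\
\> 7. \>\> $b_t \leftarrow \max\{0, -\ip{c_t}{z_t}\}$; \; $B_t \leftarrow B_{t-1} + b_t$ \quad /* absorbed push */ \\
\> 8. \>\> give $v_t \leftarrow c_t + b_t z_t$ to \texttt{FreeGrad}
\end{tabbing}

\framedbox{
\begin{theorem} \label{thm:upper}
Consider any sequence with total error at most $C$. Let $H = \max\{h_1, \max_t \norm{\tg_t}\}$, $\tilde V = \sum_t \norm{\tg_t}^2$, and $\Lambda = \ln(e + UTH^2/h_1^2)$. For all $\norm{u} \le U$, algorithm \texttt{Leash} ensures
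\[
\Reg_T(u) \;\le\; h_1 + O\Big(U\sqrt{\tilde V \Lambda} + UH\Lambda\Big) + UC + \Gamma_\lambda(U, C+H).
\]
\end{theorem}
}

We note three consequences before giving the proof.
\begin{itemize}
\item If $G$ is known, set $h_1 = G$ and replace each report by $\Pi_G(\tg_t)$, which does not increase its error. Then $H = G$, and the regret is at most $S(U,G,T) + UC + \Gamma_\lambda(U, C+G)$. This is the attainability claim of Section~\ref{sec:intro}.

\item Given any attainable $P$, use the leash of Theorem~\ref{thm:lower}. The last two terms of the bound are then at most $P(U, C+H) + 2U(C+H) \le 3P(U, C+H)$.

\item If $G = \max\{h_1, \max_t \norm{g_t}\}$ is unknown, we still have $H \le G + C$ and $\sqrt{\tilde V} \le G\sqrt{T} + C$. For $\gamma > 0$, the leash $\lambda(B) = B/\gamma$ has
\begin{equation} \label{eqn:quadratic}
\Gamma_\lambda(U,C) = \frac{\gamma U^2}{2} + UC + \frac{C^2}{2\gamma} \;\le\; \gamma U^2 + \frac{C^2}{\gamma}.
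\end{equation}
Taking $\gamma = 1$ and $h_1 \le 1$ gives the example in Section~\ref{sec:intro}.
\end{itemize}

\runin{Proof of Theorem~\ref{thm:upper}.} Lines 7 and 8 give $\norm{v_t}^2 = \norm{c_t}^2 - b_t^2$ and $\ip{v_t}{z_t} \ge 0$. The first fact implies $\norm{v_t} \le \min\{h_t, \norm{\tg_t}\}$, so Lemma~\ref{lmm:freegrad} applies. The vector $x_t - w_t$ is a non-negative multiple of $z_t$, so the second fact implies $\ip{v_t}{w_t} \le \ip{v_t}{x_t}$. Moreover, $\ip{z_t}{w_t} = r_t$ whenever $b_t > 0$. Therefore
\begin{equation} \label{eqn:step1}
\ip{c_t}{w_t - u} = \ip{v_t}{w_t - u} - b_t \ip{z_t}{w_t - u} \le \ip{v_t}{x_t - u} + U b_t - r_t b_t.
\end{equation}
Write $\Delta_t = \norm{\tg_t - g_t}$. As $\norm{\tg_t - c_t} = h_{t+1} - h_t$ and $\norm{w_t} \le r_t$,
\begin{equation} \label{eqn:step2}
\ip{g_t - c_t}{w_t - u} \le (\Delta_t + h_{t+1} - h_t)(r_t + U).
\end{equation}
Since $\lambda$ is non-decreasing and $b_t \le h_{t+1}$,
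\begin{equation} \label{eqn:step3}
\Phi(B_t) - \Phi(B_{t-1}) \le r_{t+1} b_t \le r_t b_t + h_{t+1}(r_{t+1} - r_t).
\end{equation}
Add \eqref{eqn:step1}, \eqref{eqn:step2}, and \eqref{eqn:step3}, and use $(h_{t+1} - h_t) r_t + h_{t+1}(r_{t+1} - r_t) = h_{t+1} r_{t+1} - h_t r_t$. This gives
\begin{align*}
\ip{g_t}{w_t - u} + \Phi(B_t) - \Phi(B_{t-1})
\le{}& \ip{v_t}{x_t - u} + U(b_t + \Delta_t + h_{t+1} - h_t) \\
& + \Delta_t r_t + (h_{t+1} r_{t+1} - h_t r_t).
\end{align*}
Now sum over $t$. Because $r_t \le r_{T+1} = \lambda(B_T)$ and $h_{T+1} = H$, we obtain
\[
\Reg_T(u) \le \sum_{t=1}^T \ip{v_t}{x_t - u} + U(C+H) + \Big[ U B_T + (C+H)\lambda(B_T) - \Phi(B_T) \Big].
\]
The bracket is at most $\Gamma_\lambda(U, C+H)$, and $UH \le UH\Lambda$. Lemma~\ref{lmm:freegrad} bounds the remaining sum. \qed

\subsection{The Frontier in Closed Form} \label{sec:frontier}

The value $P(0,C)$ limits how much worse errors can make the learner than staying at the origin. The value $P(U,0)$ is what this protection costs when no error occurs. The next theorem, proved in Appendix~\ref{app:frontier}, gives the exact exchange rate.

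\framedbox{
\begin{theorem} \label{thm:frontier}
(a) Let $P$ be attainable, and set $\psi(r) = \max\{0, \sup_{C \ge 0} (Cr - P(0,C))\}$, which may be infinite. Then $P(U,0) \ge \widehat\psi(U)$ for all $U > 0$.

(b) Let $\psi \not\equiv 0$ be a profile for which $\widehat\psi$ is finite. Then some leash satisfies
\[
\Gamma_\lambda(U,0) \le \widehat\psi(U), \qquad
\Gamma_\lambda(0,C) \le \psi^*(C), \qquad
\Gamma_\lambda(U,C) \le \tfrac12 \widehat\psi(2U) + \tfrac12 \psi^*(2C).
\]
\end{theorem}
}

The table lists three points of the frontier. In it, $1/p + 1/q = 1$ with $p > 1$, and $K, \zeta > 0$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
$\psi(r)$ & penalty at the origin, $\psi^*(C)$ & penalty on clean data, $\widehat\psi(U)$ \\ \hline
$r^p/p$ & $C^q/q$ & $U^p/(p(p-1))$ \\
$r \ln(1+r)$ & at most $e^{C-1}$ & $(\frac12 + o(1))\, U \ln^2 U$ as $U \to \infty$ \\
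$\max\{0, Kr - \zeta\}$ & at most $\zeta$ for $C \le K$ & $KU\ln(KU/\zeta) - KU + \zeta$ for $U \ge \zeta/K$
\end{tabular}
\end{center}
The last row is the case of a known error budget $K$. Since every penalty has $P(0,K) < \infty$ for some $K > 0$, it shows that no attainable penalty grows only linearly in $U$.

\subsection{Outliers} \label{sec:outliers}

When $G$ is unknown, a single enormous report makes the total error enormous. As in \cite{zc25}, we can discount a prescribed number $k \ge 1$ of such reports. Let $q_t$ be the $(2k+1)$-th largest of $\norm{\tg_1}, \dots, \norm{\tg_{t-1}}$, with $q_t = 0$ for $t \le 2k+1$. We pass the {\em filtered report} $\Pi_{q_t}(\tg_t)$ to \texttt{Leash}. Related filters appear in \cite{eskk21,zc25}. Appendix~\ref{app:outlier} proves:

\framedbox{
\begin{theorem} \label{thm:outlier-upper}
Suppose that at most $k$ reports are arbitrary and that the others have total error at most $C$. Let $G = \max\{h_1, \max_t \norm{g_t}\}$, $M = 3C + (4k+2)G$, and $\Lambda = \ln(e + UTM^2/h_1^2)$. With filtered reports, \texttt{Leash} ensures, for all $\norm{u} \le U$,
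\[
\Reg_T(u) \le h_1 + O\big(UG\sqrt{T\Lambda} + UM\Lambda\big) + \Gamma_\lambda(U, M).
\]
\end{theorem}
}

If $C \le kG$, then \eqref{eqn:quadratic} with $\gamma = k$ bounds the last term by $kU^2 + 81kG^2$. The product of the two coefficients must be of order $k^2$, even when $C = 0$:

\framedbox{
\begin{theorem} \label{thm:outlier-lower}
Let $k \ge 0$ and $N \ge 1$ be integers, $T = N(k+1)$, $0 \le s < T$, and $\alpha, \beta > 0$. Suppose that an algorithm, which may know $k$ and $T$, guarantees
\[
\E[\Reg_T(u)] \le sG\norm{u} + \alpha\norm{u}^2 + \beta G^2
\]
for all $G \in [1,T]$ and $\norm{u} \le T/\alpha$, whenever $\max_t \norm{g_t} \le G$ and at most $k$ reports are inexact. Then
\[
\alpha\beta \;\ge\; \frac{(k+1)^2}{4} \cdot \frac{(1 - s/T)^2}{1 + 1/N^2}.
\]
\end{theorem}
}

\begin{proof}
Split the rounds into $N$ blocks of $k+1$ rounds. In the reference run, $g_t = \tg_t = -\unit$ throughout. Let $W_i$ be the sum of $\E\ip{\unit}{w_t}$ over the first $i$ blocks of this run, with $W_0 = 0$.

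Fix $i \in [N]$. Let the true gradient be $-\unit$ before block $i$, be $i\unit$ during block $i$, and be zero afterwards. Report $-\unit$ in the first $k$ rounds of block $i$, and report the truth in all other rounds. Up to the end of block $i$, the learner plays as in the reference run. The guarantee with $u = 0$ and $G = i$ reads $i(W_i - W_{i-1}) - W_{i-1} \le \beta i^2$, that is,
\[
W_i \le (1 + 1/i)\, W_{i-1} + \beta i.
\]
Since $(1+1/i)(i-1)^2 \le i(i-1)$, induction gives $W_i \le \beta i^2$.

Now apply the guarantee to the reference run, with $G = 1$ and $u = U\unit$ for $U = (T-s)/(2\alpha)$. It reads $UT - W_N \le sU + \alpha U^2 + \beta$. Hence $(T-s)^2/(4\alpha) \le \beta(N^2+1)$, which is the claim.
\end{proof}

\subsection{Discussion} \label{sec:discussion}

Theorem~\ref{thm:outlier-lower} answers the question of \cite{zc25}. As long as $s \le T/2$, an additive term $a(\norm{u}^2 + G^2)$ requires $a = \Omega(k)$. For $a \ge 1$, the proof uses only values of $G$ and $\norm{u}$ up to $T$, so logarithmic factors in these quantities amount to powers of $\log T$.

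Our bounds also sharpen the theory for exact gradients. For $C = 0$, Theorem~\ref{thm:upper} and \eqref{eqn:quadratic} give the quadratic terms $\gamma\norm{u}^2/2 + G^2/(2\gamma)$, whereas the corresponding terms in \cite{cm24} carry logarithmic factors. The product of our coefficients is $1/4$. By Theorem~\ref{thm:outlier-lower} with $k = 0$ and $s = o(T)$, this constant is optimal.

Several parts of \texttt{Leash} are borrowed. Clipping by the running maximum, the use of a growing ball, and the word ``leash'' come from \cite{c19}. Removing the outward component of the gradient is the constraint reduction of \cite{co18,c20}. What we add is to keep the term $b_t(U - r_t)$ in \eqref{eqn:step1} and to make the radius a function of $\sum_t b_t$. An integral of the same shape as in \eqref{eqn:transforms} characterizes insurance against the loss of a running maximum in \cite{drs11}.

\section{Answers for Q2: Stochastic Optimization} \label{sec:sco}

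\subsection{Limits on the Gap} \label{sec:sco-lower}

Both limits below come from two-function arguments. Part (a) hides the difference between the functions in the permitted error, as in \cite{st26}. Part (b) is essentially the in-expectation bound of \cite{ch24}; Appendix~\ref{app:sco} proves the form we need.

\framedbox{
\begin{theorem} \label{thm:sco-lower}
Every algorithm satisfies the following.

(a) $\Err(R,0) + \Err(1,\eps) \ge \eps R/2$ for all $R \ge 1$ and $\eps \in [0,1]$. Consequently, there is a profile with $\psi(R) + \psi^*(\eps) \le 4\,\Err(R,\eps)$ for all such $R$ and $\eps$.

(b) $\max\{\Err(\rho,0)/\rho, \; \Err(1,0)\} \ge \nu/100$.
\end{theorem}
}

\begin{proof}[Proof of (a)]
Let $f_0(w) = \frac{\eps}{2}|\ip{\unit}{w} - R|$ and $f_1(w) = \frac{\eps}{2}|\ip{\unit}{w}|$, both with noiseless true gradients. In both instances, report the true gradient of $f_0$. The error is zero for $f_0$, and at most $\eps$ per round for $f_1$. The output has the same distribution in the two instances. Both functions have minimum $0$, and $f_0 + f_1 \ge \eps R/2$ everywhere. This proves the inequality.

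Define the profile $\psi(r) = \max\{0, \sup_{\eps \in [0,1]} (\eps r - 2\,\Err(1,\eps))\}$. The inequality gives $\psi(R) \le 2\,\Err(R,0)$, and the definition gives $\psi^*(\eps) \le 2\,\Err(1,\eps)$. The claim follows because $\Err$ is non-decreasing in both arguments.
\end{proof}

\subsection{An Optimization Algorithm} \label{sec:sco-alg}

Converting a regret bound into a gap would leave us with $\widehat\psi$ in place of $\psi$. We search for a good radius instead. From now on, we assume $\norm{\tg_t} \le 1$, since projecting a report onto the unit ball does not increase its error.

A {\em trial} of radius $r$ and length $n$ starts at $w = 0$ and performs $n$ steps $w \leftarrow \Pi_r(w - r\tg/\sqrt{n})$, where $\tg$ is the report at $w$. It returns the average $\bar w$ of the $n$ points played and the norm $m$ of the average report. The next lemma is proved in Appendix~\ref{app:sco}.

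\framedbox{
\begin{lemma} \label{lmm:trial}
Let $\norm{w^*} \le R$, and let $\bar\Delta$ be the average error in a trial. There is a variable $X \ge 0$, determined by the end of the trial, with $\E[e^X \mid \text{history before the trial}] \le e^3$, such that $Y = \bar\Delta + (1+X)/\sqrt{n}$ satisfies
\begin{equation} \label{eqn:trial}
f(\bar w) - f(w^*) \le (R - r)\, m + (R + r)\, Y.
\end{equation}
In particular, $m \le 3Y$ if $r \ge 2R$.
\end{lemma}
}

When $Y$ is small, a large $m$ thus shows that $r < 2R$, while a small $m$ shows that little is lost by staying within radius $r$. Searching over scales with such a certificate follows \cite{ch22}. Comparing the length of a reported gradient with a multiple of the error level is the stopping test of \cite{st26}. Our adversary, however, can spend its budget on falsifying entire trials. We therefore use weights, as in binary search with lies \cite{rmk80}, and we average many trials at the end.

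Given a profile $\psi$, a bound $\rho \ge 1$, and $\delta \in (0,1]$, set $J = \lceil \log_2 \rho \rceil + 1$. Let $N$ be the smallest positive multiple of $5$ with $N \ge \max\{10\log_2 J, \ln(1/\delta)\}$. If $T < N$, we output $0$. Otherwise, set
\[
n = \lfloor T/N \rfloor, \qquad \theta(r) = 270 \Big( \frac{\psi(r)}{r} + \frac{1}{\sqrt{n}} \Big).
\]
The function $\theta$ is non-decreasing because $\psi$ is convex and $\psi(0) = 0$.

\begin{tabbing}
\hspace{5mm}\=\hspace{6mm}\=\hspace{6mm}\=\kill
\> {\bf algorithm Radius-search} $(\psi, \rho, \delta)$ \\
\> 1. \> give weight $1$ to every index in $[J]$ \\
\> 2. \> {\bf repeat} $N$ times \\
\> 3. \>\> pick $j$ such that $\{i \le j\}$ and $\{i \ge j\}$ each carry at least half of the weight \\
\> 4. \>\> run a trial of radius $2^j$ and length $n$, obtaining $\bar w$ and $m$ \\
\> 5. \>\> {\bf if} $m \le \theta(2^j)$ or $j = J$ {\bf then} {\em accept} the trial and halve the weights of all $i \ge j$ \\
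\> 6. \>\> {\bf else} {\em reject} the trial and halve the weights of all $i \le j$ \\
\> 7. \> {\bf return} the average of $\bar w$ over the $N/5$ accepted trials of smallest radius
\end{tabbing}

\framedbox{
\begin{theorem} \label{thm:sco-upper}
Let $R \in [1,\rho]$ and $\eps \ge 0$. If $\norm{w^*} \le R$ and the total error is at most $\eps T$, then with probability at least $1-\delta$ the gap of \texttt{Radius-search} is
\[
O\bigg( \psi(R) + \psi^*(\eps) + R\sqrt{\frac{\ln(e/\delta) + \ln\ln(e\rho)}{T}} \bigg).
\]
For $\delta = 1/\rho$, its expected gap is $O(\psi(R) + \psi^*(\eps) + \nu R)$.
\end{theorem}
}

\begin{proof}
Note that $N = O(\ln(e/\delta) + \ln\ln(e\rho))$. If $T < N$, both claims hold because the gap of $0$ is at most $R$. So assume $T \ge N$, which gives $nN \ge T/2$.

\runin{The search.} Every trial multiplies the total weight by at most $3/4$. An index that is halved $a$ times therefore satisfies $2^{-a} \le J(3/4)^N$. Thus $a \ge N\log_2(4/3) - \log_2 J \ge 0.3N$. By Lines 5 and 6, this means that for every $i \in [J]$,
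\begin{equation} \label{eqn:count}
\#\{\text{accepted trials with } j \le i\} + \#\{\text{rejected trials with } j \ge i\} \;\ge\; 0.3N.
\end{equation}
No trial with $j = J$ is rejected. Taking $i = J$ shows that Line 7 always has enough accepted trials.

\runin{The output.} Let $\bar Y$ be the average of $Y$ over all $N$ trials. An accepted trial of radius $r < R$ has $j < J$, and hence $m \le \theta(r) \le \theta(R)$. For $r \ge R$, the term $(R-r)m$ in \eqref{eqn:trial} is non-positive. So, for any $\bar r \ge R$, an accepted trial of radius at most $\bar r$ has gap at most $R\theta(R) + 2\bar r Y$. If all trials used in Line 7 have radius at most $\bar r$, convexity gives
\begin{equation} \label{eqn:output}
\text{gap of the output} \;\le\; R\theta(R) + 10\,\bar r\, \bar Y.
\end{equation}
Here $R\theta(R) = 270(\psi(R) + R/\sqrt{n})$.

\runin{The noise.} Let $Z$ be the sum of $X$ over all trials. Lemma~\ref{lmm:trial} gives $\E[e^Z] \le e^{3N}$, so the event $\mathcal{G} = \{Z \le 4N\}$ fails with probability at most $e^{-N} \le \delta$. The values $\bar\Delta$ sum to at most $\eps T/n \le 2\eps N$. Hence
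\begin{equation} \label{eqn:Ybar}
\bar Y \le 2\eps + \frac{1 + Z/N}{\sqrt{n}}, \qquad \text{and on $\mathcal{G}$,} \quad \bar Y \le y := 2\eps + \frac{5}{\sqrt{n}}.
\end{equation}

\runin{The target radius.} Let $j^*$ be the smallest $j \in [J]$ for which $r = 2^j$ satisfies
\begin{equation} \label{eqn:target}
r \ge 2R \qquad \text{and} \qquad \frac{\psi(r)}{r} + \frac{1}{\sqrt{n}} \ge \frac{\eps}{2},
\end{equation}
and let $j^* = J$ if there is none. In both cases $r^* = 2^{j^*}$ is at least $2R$.

Assume $\mathcal{G}$, and consider a rejected trial with $j \ge j^*$. Then $j^* \le j < J$, so its radius $r$ satisfies \eqref{eqn:target}. This implies $y \le 4\psi(r)/r + 9/\sqrt{n} \le \theta(r)/30$. By Lemma~\ref{lmm:trial}, $3Y \ge m > \theta(r) \ge 30y$. Since $\bar Y \le y$, there are fewer than $N/10$ such trials. By \eqref{eqn:count} with $i = j^*$, at least $N/5$ accepted trials have radius at most $r^*$. So \eqref{eqn:output} bounds the gap by $R\theta(R) + 10 r^* y$. It remains to bound $r^* y$.
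\begin{itemize}
\item If $r^* < 4R$, then $r^* y \le 8\eps R + 20R/\sqrt{n}$, and $\eps R \le \psi(R) + \psi^*(\eps)$.
\item If $r^* \ge 4R$, then $r = r^*/2$ is one of our radii and satisfies the first condition of \eqref{eqn:target}, so it violates the second. This gives $y \le 4.5\eps$ and $\psi^*(\eps) \ge \eps r - \psi(r) \ge \eps r^*/4$. Hence $r^* y \le 18\psi^*(\eps)$.
\end{itemize}
As $1/\sqrt{n} \le \sqrt{2N/T}$, the first claim follows.

\runin{The expectation.} Let $\delta = 1/\rho$, so that $1/\sqrt{n} = O(\nu)$. Outside $\mathcal{G}$, we use \eqref{eqn:output} with $\bar r = 2^J \le 4\rho$. Since $xe^{-x}$ decreases for $x \ge 1$,
\[
\E[Z\, \mathbf{1}_{Z > 4N}] \le 4N e^{-4N}\, \E[e^Z] \le 4N e^{-N}.
\]
With \eqref{eqn:Ybar}, this yields $\E[\bar Y\, \mathbf{1}_{Z > 4N}] \le y e^{-N} \le y/\rho$. The complement of $\mathcal{G}$ thus adds at most $R\theta(R) + 40y$ to the expected gap. This is within the claimed bound, because $y \le Ry = O(\eps R + \nu R)$.
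\end{proof}

\subsection{The Price of Adaptivity} \label{sec:poa}

\framedbox{
\begin{theorem} \label{thm:poa}
Equation \eqref{eqn:poa} holds for all $T \ge 1$, $\rho \ge 1$, and $0 \le \eps_0 \le \eps_1 \le 1$.
\end{theorem}
}

\begin{proof}
Write $a = \eps_0 + T^{-1/2}$. By Lemma~\ref{lmm:trial} and Jensen's inequality, a single trial of radius $\rho$ and length $T$ has expected gap at most $2\rho(\eps + 4T^{-1/2})$. Hence $\PoA \le 8\rho$. Next, run \texttt{Radius-search} with $\psi(r) = \eps_1 r$ and $\delta = 1/\rho$. As $\psi^*(\eps) = 0$ for $\eps \le \eps_1$, its expected gap is $O(R(\eps_1 + \nu))$. Hence $\PoA = O((\eps_1+\nu)/a)$.

For the lower bound, let $\pi$ be the supremum in \eqref{eqn:poa-def} for some algorithm. Then $\Err(\rho,0) \le \pi\rho a$ and $\Err(1,0) \le \pi a$, so Theorem~\ref{thm:sco-lower}(b) gives $\pi \ge \nu/(100a)$. This suffices if $\eps_1 \le \nu$. Otherwise $\eps_1 > \nu \ge T^{-1/2}$, and so $\Err(1,\eps_1) \le 2\pi\eps_1$. Theorem~\ref{thm:sco-lower}(a) now gives $\pi\rho a + 2\pi\eps_1 \ge \eps_1\rho/2$. Thus $\pi \ge \min\{\eps_1/(4a), \rho/8\}$.
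\end{proof}

For a known error level $\eps_0 = \eps_1 \ge \nu$, an unknown distance costs only a constant factor, however the adversary distributes the errors. Online, the last row of the table in Section~\ref{sec:frontier} shows that a logarithmic factor remains. If nothing is known about the error level, that is, $[\eps_0, \eps_1] = [0,1]$, then the price is $\Theta(\min\{\rho, \sqrt{T}\})$.

\section{Conclusions} \label{sec:conclusions}

We have characterized convex learning with adversarial gradient errors when the size of the errors and the norm of the solution are both unknown. Limiting the damage of the errors to $\psi^*$ costs $\widehat\psi$ in online learning and, up to constants, $\psi$ in stochastic optimization. The same analysis gives the optimal dependence on the number of outliers when the Lipschitz constant is unknown, and it determines the price of adaptivity. Two finer questions remain open. Away from the axes, our online upper and lower bounds differ by an additive term of order $UC$. For $k \ge 1$ outliers, we know the optimal product $\alpha\beta$ only up to a constant factor.

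\appendix

\section*{Appendix}

\section{Proof of Theorem~\ref{thm:frontier}} \label{app:frontier}

\runin{Part (a).} Take the leash of Theorem~\ref{thm:lower}, and let $F(r) = \Gamma_\lambda(r,0) = \sup_B \{rB - \Phi(B)\}$. This function is convex and non-negative, with $F(0) = 0$ and $F(U) \le P(U,0)$. We may assume $F(U) < \infty$.

For $0 < r < U$, let $\mu(r) = \inf\{B : \lambda(B) \ge r\}$. It is finite, as otherwise $\lambda < r$ everywhere and $F(U) = \infty$. The function $rB - \Phi(B)$ is non-decreasing up to $B = \mu(r)$ and non-increasing afterwards. Hence $F(r) = r\mu(r) - \Phi(\mu(r))$, and $\mu(r)$ is a subgradient of $F$ at $r$.

For every $B > \mu(r)$ and $C \ge 0$, we have $Cr - \Phi(B) \le \Gamma_\lambda(0,C) \le P(0,C)$. Letting $B$ decrease to $\mu(r)$ gives $\psi(r) \le \Phi(\mu(r))$. So, for almost every $r \in (0,U)$,
\[
\frac{d}{dr}\,\frac{F(r)}{r} = \frac{r\mu(r) - F(r)}{r^2} = \frac{\Phi(\mu(r))}{r^2} \ge \frac{\psi(r)}{r^2}.
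\]
The function $F(r)/r$ is Lipschitz on every interval $[r_0, r_1] \subset (0,U)$. Integrating, and then using the convexity of $F$, we get $\int_{r_0}^{r_1} \psi(r) r^{-2}\, dr \le F(r_1)/r_1 \le F(U)/U$. Letting $r_0 \to 0$ and $r_1 \to U$ proves (a).

\runin{Part (b).} Define $\mu(0) = 0$ and, for $r > 0$,
\[
\mu(r) = \widehat\psi\,'(r) = \frac{\psi(r)}{r} + \int_0^r \frac{\psi(x)}{x^2}\, dx.
\]
The ratio $\psi(r)/r$ is non-decreasing. It tends to $0$ as $r \to 0$ because the integral converges, and it is eventually positive because $\psi \not\equiv 0$. So $\mu$ is continuous, non-decreasing, and unbounded. In particular, $\widehat\psi$ is convex, and $\lambda(B) = \max\{r : \mu(r) \le B\}$ is a leash.

Fix $B$ and let $r = \lambda(B)$, so that $\mu(r) = B$. Since $x \le \lambda(B')$ is equivalent to $\mu(x) \le B'$, Fubini's theorem gives
\[
\Phi(B) = \int_0^r (B - \mu(x))\, dx = r\mu(r) - \widehat\psi(r) = \psi(r).
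\]
It follows that
\[
UB - \Phi(B) = \widehat\psi(r) + \mu(r)(U - r) \le \widehat\psi(U), \qquad
C\lambda(B) - \Phi(B) = Cr - \psi(r) \le \psi^*(C).
\]
These are the first two claims. The third follows because $\Gamma_\lambda$ is a supremum of affine functions, and hence is convex in $(U,C)$. \qed

\section{Proof of Theorem~\ref{thm:outlier-upper}} \label{app:outlier}

Call the rounds with arbitrary reports {\em outliers}, and the other rounds {\em regular}. If $q_t > G$, then at least $k+1$ earlier regular rounds have reports of norm at least $q_t$, and each of them has error at least $q_t - G$. Hence $q_t \le G + C/(k+1)$ for all $t$. After filtering, the outliers therefore contribute error at most $k(2G + C/(k+1)) \le 2kG + C$.

Let $a_t = \min\{\norm{\tg_t}, G\}$. In every round,
\begin{equation} \label{eqn:filter}
\norm{\Pi_{q_t}(\tg_t) - g_t} \le \norm{\tg_t - g_t} + \max\{0, a_t - q_t\}.
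\end{equation}
For $q_t \ge G$, this holds because we project onto a ball that contains $g_t$. For $q_t < G$, it follows from the triangle inequality through the point $\Pi_G(\tg_t)$.

Consider the sum of the $2k+1$ largest values among $a_1, \dots, a_t$, padded with zeros if necessary. In round $t$, it increases by $\max\{0, a_t - \min\{q_t, G\}\}$, which is at least the last term of \eqref{eqn:filter}. It never exceeds $(2k+1)G$. So the regular rounds contribute error at most $C + (2k+1)G$ after filtering.

The filtered reports thus have total error at most $C' = 2C + (4k+1)G$. For them, the quantities in Theorem~\ref{thm:upper} satisfy $H \le G + C$, $C' + H \le M$, and $\sqrt{\tilde V} \le G\sqrt{T} + C'$. Substituting these bounds completes the proof. \qed

\section{Proofs for Section~\ref{sec:sco}} \label{app:sco}

\runin{Proof of Theorem~\ref{thm:sco-lower}(b).} Let $s = \nu/4$, $f_0(w) = s|\ip{\unit}{w} - \rho|$, and $f_1(w) = s|\ip{\unit}{w}|$. For each function, let $g_t \in \{-\unit, \unit\}$ have as its mean a subgradient from $\{-s\unit, s\unit\}$, and let the reports be exact. Denote by $\mathbf{P}_0$ and $\mathbf{P}_1$ the two laws of the interaction. Each round contributes at most $s\ln\frac{1+s}{1-s} \le 4s^2$ to their Kullback--Leibler divergence, so $\mathrm{KL}(\mathbf{P}_0 \| \mathbf{P}_1) \le 4s^2T$.

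Let $\mathcal{A}$ be the event that the output $w$ has $\ip{\unit}{w} \ge \rho/2$. If $\mathbf{P}_0(\mathcal{A}) \le 1/2$, then $\Err(\rho,0) \ge s\rho/4 = \nu\rho/16$. Otherwise, the data-processing inequality gives
\[
\tfrac12 \ln\frac{1}{\mathbf{P}_1(\mathcal{A})} - \ln 2 \le 4s^2T.
\]
As $8s^2T \le \ln(e\rho)$, we get $\mathbf{P}_1(\mathcal{A}) \ge 1/(4e\rho)$. Hence $\Err(1,0) \ge \frac{s\rho}{2} \cdot \frac{1}{4e\rho} = \frac{\nu}{32e} \ge \frac{\nu}{100}$. \qed

\runin{Proof of Lemma~\ref{lmm:trial}.} Number the rounds of the trial $1, \dots, n$, and let $\eta = r/\sqrt{n}$. For any $v$ with $\norm{v} \le r$, projection does not increase the distance to $v$, so
\[
\norm{w_{t+1} - v}^2 \le \norm{w_t - v}^2 - 2\eta\ip{\tg_t}{w_t - v} + \eta^2.
\]
Summing over $t$ gives $\frac1n\sum_t \ip{\tg_t}{w_t - v} \le r/\sqrt{n}$. Choose $v$ of norm $r$, pointing opposite to the average report. Then $\frac1n\sum_t \ip{\tg_t}{w_t} \le r/\sqrt{n} - rm$, and hence
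\begin{equation} \label{eqn:ogd}
\frac1n\sum_{t=1}^n \ip{\tg_t}{w_t - w^*} \le \frac{r}{\sqrt{n}} + (R - r)\, m.
\end{equation}

Let $\bar g_t$ be the expectation of $g_t$ given the past, and define
\[
A = \frac{1}{\sqrt{n}}\sum_{t=1}^n \ip{\bar g_t - g_t}{w_t/r}, \qquad
A' = \frac{1}{\sqrt{n}}\sum_{t=1}^n \ip{\bar g_t - g_t}{w^*/R}, \qquad
X = |A| + |A'|.
\]
Given the past, each inner product has mean zero and lies in an interval of length $2$. By Hoeffding's lemma, $\E[e^{\pm 2A}] \le e^2$, so $\E[e^{2|A|}] \le 2e^2$. The same holds for $A'$. The Cauchy--Schwarz inequality then gives $\E[e^X] \le 2e^2 \le e^3$. All of these expectations are conditional on the history before the trial.

By convexity, $f(\bar w) - f(w^*) \le \frac1n\sum_t \ip{\bar g_t}{w_t - w^*}$. Write $\bar g_t = \tg_t + (g_t - \tg_t) + (\bar g_t - g_t)$ and apply \eqref{eqn:ogd} to obtain
\[
f(\bar w) - f(w^*) \le \frac{r}{\sqrt{n}} + (R-r)\,m + (R+r)\bar\Delta + \frac{r|A| + R|A'|}{\sqrt{n}} \le (R-r)\,m + (R+r)\,Y.
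\]
The left side is non-negative. For $r \ge 2R$, it follows that $m \le \frac{r+R}{r-R}\,Y \le 3Y$. \qed

\end{document}
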